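\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.7in,9.4in},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathcal R}
\renewcommand\H{\mathcal H}
\newcommand\N{\mathbb N}
\newcommand\monus{\mathbin{\dot-}}
\newcommand\ph[1]{\smallskip\noindent\texttt{#1}}
\newcommand\qef{\hfill$\triangleleft$}

\title{The logic of the information order on strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal logic treats items of information (infons) qualitatively: one infon may contain another, but nothing is measured.
We study containment when infons are sequences of binary strings of polynomial length, and $a$ is contained in $b$ if the Kolmogorov complexity of $a$ given $b$ is logarithmic.
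Containment alone turns out to define independence and every integer linear inequality between complexities, with logarithmic precision.
Its first-order theory is equivalent to true second-order arithmetic.

The key is primal implication, whose minimal values are exactly its values of least complexity.
Say that hypotheses entail a query if the query carries no information whenever they carry none.
If implications must take minimal values, the propositional entailment problem goes from linear time to $\Sigma^0_2$-complete, and so no effective calculus captures it.
The lower bound here uses a recent result of Chen on entropy inequalities.
\end{abstract}

\noindent
\texttt{Keywords}: logic of information, primal logic, Kolmogorov complexity, definability

\section{Introduction}

Gurevich and Blass \cite{GB} propose primal logic as a general logic of information.
Its formulas denote items of information, or \emph{infons}.
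Infons are ordered by containment, and any two of them have a union $a\sqcup b$.
They need not have an intersection, and there need not be a least infon which, added to $a$, yields $b$.
Accordingly, primal logic asks little of the implication $a\to b$.
Any infon $p$ with
\begin{equation}\label{code}
 p\le b\le a\sqcup p
\end{equation}
will do.
The reward is an entailment problem solvable in linear time \cite{GN}.

Is this the right logic of information?
As Gurevich and Blass point out, such a thesis is not open to mathematical proof.
But one can fix a concrete kind of information and determine its logic.
They themselves turn to binary strings to show that intersections may fail to exist, and we work with strings here.

The containment order on strings was introduced by Chernov, Muchnik, Romashchenko, Shen, and Vereshchagin \cite{CMRSV} as a finite counterpart of the Turing degrees.
An infon is a sequence $(a_n)$ of strings whose lengths are bounded by a polynomial in $n$, and $a\le b$ means that $C(a_n|b_n)=O(\log n)$, where $C$ is Kolmogorov complexity.
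They proved that the resulting semilattice $\R$ is not a lattice.

The order says only whether a conditional complexity is negligible, and so it seems to forget how much information an infon has.
Our first result is that amounts of information can be compared and added in terms of the order.
Independence and the relations
\[ C(a)\le C(b),\qquad C(a)+C(b)=C(c), \]
all taken with logarithmic precision, are first-order definable in $(\R,\le)$ without parameters.
Thus every first-order statement about linear relations between complexities of infons is a statement about containment.
The definitions come from looking at the minimal solutions of \eqref{code}.

Our main result is that the first-order theory of $(\R,\le)$ is many-one equivalent to true second-order arithmetic.
This is the analog, for strings, of Simpson's theorem on the Turing degrees \cite{Simpson}.
We also determine which conditions on the limit points of ratios $C(a_n)/C(b_n)$ the order can express, for $C(a)\le C(b)$ and superlogarithmic $C(b)$.
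They are exactly the conditions definable in second-order arithmetic.
The proofs use pairs of infons that have no intersection to code sets of numbers.

Then we return to the propositional language with $\top,\land,\to$.
If implications may take any values allowed by \eqref{code}, the logic of strings is the original primal logic.
It is natural to ask that $a\to b$ contain nothing superfluous, and for strings this can always be arranged.
Under that requirement, the problem whether a query is uninformative whenever given hypotheses are uninformative is $\Sigma^0_2$-complete.
It follows that the $\forall\exists$ theory of $(\R,\le,\sqcup)$ is undecidable, whereas for the Turing degrees it is decidable \cite{JS}.

There is also a positive result.
Read entailment as containment of the query in the union of the hypotheses, and let the complexity of an implication exceed the optimum by a fixed factor $\lambda>1$.
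Then primal logic with one additional rule is sound and complete, and it is decidable in polynomial time.
For this reading we leave the case $\lambda=1$ open.

Formulas have been interpreted by means of strings before.
Krupski \cite{Krupski} reads primal implication as encryption, and Shen and Vereshchagin \cite{SV} interpret formulas as sets of strings.
The closest earlier theorems concern Shannon's theory.
Li \cite{Li} interprets first-order arithmetic in random variables with independence as a primitive relation.
Chen \cite{Chen2} interprets second-order arithmetic in the ordered group of reals with a predicate for an entropy cone.
In our structure neither independence nor addition is given, and our results on definability and arithmetic do not use theirs.

Yashfe \cite{Yashfe} proved that membership in the closed entropy cone is undecidable.
Recently Chen \cite{Chen1} and Konstantinidis, Li, and Mogavero \cite{KLM} proved that validity of linear information inequalities is $\Pi^0_1$-complete.
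Our $\Sigma^0_2$ lower bound takes its simulation of computations from a lemma of \cite{Chen2}.
What we add is the translation into a logic that has no numbers.

Terminology is fixed in \S\ref{s:prelim}.
We define amounts of information in \S\ref{s:amount}, prove the coding lemmas in \S\ref{s:pairs}, and interpret arithmetic in \S\ref{s:fo}.
Propositional logic is the subject of \S\ref{s:prop}.

\section{Preliminaries}\label{s:prelim}

\subsection{Kolmogorov complexity}

Our reference is \cite{SUV}.
Strings are binary, logarithms are to base 2, and $C$ is plain complexity.
For strings of length at most $N$ we have the symmetry of information:
\[ C(a,b)=C(a)+C(b|a)+O(\log N). \]
We also need the following theorem.

\begin{theorem}[Muchnik \cite{Muchnik}]\label{t:muchnik}
For all strings $a,b$ of length at most $N$, there is a string $p$ of length at most $C(b|a)+O(\log N)$ such that $C(p|b)=O(\log N)$ and $C(b|a,p)=O(\log N)$.
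\end{theorem}

\subsection{Infons and amounts}

Sequences are indexed by the integers $n\ge2$.
The constant in $O(\log n)$ may depend on the sequences involved, so finitely many terms never matter.

\ph{Infons.}
Consider sequences of strings of polynomially bounded length, and put $a\le b$ if $C(a_n|b_n)=O(\log n)$.
An \emph{infon} is an equivalence class of this preorder, and $\R$ is the ordered set of infons.
Termwise pairing gives the join $a\sqcup b$, and empty strings give the least element $0$.

\ph{Amounts.}
Consider polynomially bounded sequences of nonnegative integers, and put $x\le y$ if $x_n\le y_n+O(\log n)$.
An \emph{amount} is an equivalence class of this preorder.
The operations $x+y$, $\min(x,y)$, $|x-y|$, and $x\monus y=\max(x-y,0)$ are termwise.

For infons $a,b$, the sequences $C(a_n)$ and $C(b_n|a_n)$ give amounts $C(a)$ and $C(b|a)$, and
\[ C(a\sqcup b)=C(a)+C(b|a). \]
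In particular, if $a\le b$ then $C(a)\le C(b)$, with equality only when $a=b$.

\ph{Independence.}
Infons $a,b$ are \emph{independent}, symbolically $a\perp b$, if $C(a\sqcup b)=C(a)+C(b)$.
For every infon $a$ and amount $x$, some infon $b\perp a$ has complexity $x$: take $b_n$ of length $x_n$ and incompressible given $a_n$.

\ph{Forms.}
A \emph{form} $\Phi$ is an integer linear combination of complexities of joins of variables, for example $C(a)+C(b)-C(a\sqcup b)$.
On a tuple of strings its value is an integer.
On a tuple of infons its value is a sequence of integers, determined up to $O(\log n)$, and $\Phi\le0$ means that this sequence is at most $O(\log n)$.

\ph{Definability.}
By default, \emph{definable} means first-order definable in $(\R,\le)$ without parameters.
Clearly $\sqcup$ and $0$ are definable.

\section{Differences and amounts}\label{s:amount}

\subsection{Minimal codes}

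\begin{definition}
A \emph{code of $b$ over $a$} is an infon $p$ such that $p\le b\le a\sqcup p$.
It is \emph{minimal} if no $p'<p$ is a code of $b$ over $a$. \qef
\end{definition}

Codes are the permitted values of the weak pseudocomplement $a*b$ of \cite[\S3.2]{GB}.
One of them is $b$ itself.
There may be no least code.
If $r,r'$ are independent incompressible strings of length $n$, then $r'$ and the bitwise sum $r\oplus r'$ are both codes of $r\sqcup r'$ over $r$, and their only common lower bound is $0$.

\begin{lemma}\label{l:min}
Below every code of $b$ over $a$ there is a minimal one.
For a code $p$ of $b$ over $a$, the following statements are equivalent.
\begin{enumerate}
\item $p$ is minimal.
\item $C(p)=C(b|a)$.
\item $p\perp a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every code $p$ satisfies $a\sqcup p=a\sqcup b$, and so $C(p)\ge C(p|a)=C(b|a)$.
Thus (2) and (3) are equivalent.
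If (2) holds and $p'\le p$ is a code, then $C(p')\ge C(p)$ and therefore $p'=p$.
So (2) implies (1).

Given any code $p$, apply Theorem~\ref{t:muchnik} termwise to $a$ and $p$.
We get $p'$ with $p'\le p\le a\sqcup p'$ and $C(p')\le C(p|a)=C(b|a)$.
Then $p'$ is a code of $b$ over $a$ that satisfies (2), and hence is minimal.
If $p$ is minimal, then $p=p'$, and so (1) implies (2).
\end{proof}

Apply the lemma to the code $b$.

\begin{corollary}\label{c:ind}
Independence is definable:
\[ a\perp b \iff \forall p\,\big(p\le b\le a\sqcup p\ \Rightarrow\ p=b\big). \]
\end{corollary}

\subsection{Defining amounts}

A \emph{positive formula} is an existentially quantified conjunction of statements $s\le t$ and $s\perp t$, where each of $s,t$ is $0$ or a join of variables.

\begin{theorem}[Definability theorem]\label{t:def}
For every form $\Phi$, the relation $\Phi\le0$ on infons is expressed by a positive formula, computable from $\Phi$.
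Consequently it is definable.
\end{theorem}

\begin{proof}
We compare sizes by perspectivity, as von Neumann does in continuous geometries \cite{vN}.
Write $a\sim c$ if there is $d$ such that
\[ a\perp d,\qquad c\perp d,\qquad a\sqcup d=c\sqcup d. \]
In that case $C(a)+C(d)=C(c)+C(d)$, and so $C(a)=C(c)$.
This proves the right-to-left half of
\[ C(a)=C(b)\iff \exists c\,(a\sim c\text{ and }b\sim c). \]

Suppose that $C(a)=C(b)$, and let $\ell_n=C(a_n)$.
Given $a_n$ and $\ell_n$, one can find a program of length $\ell_n$ for $a_n$.
Replacing $a_n$ with that program does not change the infon.
Do the same for $b_n$, and then cut off or append $O(\log n)$ bits.
So we may assume that $a_n$ and $b_n$ have length $\ell_n$.

Choose $c_n$ of length $\ell_n$ with $C(c_n|a_n,b_n)\ge\ell_n$, and let $d_n=a_n\oplus c_n$.
Any two of $a,c,d$ have the same join, of complexity $2\ell$, and each of the three has complexity at most $\ell$.
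Hence they are pairwise independent, and $a\sim c$.
Similarly $b\sim c$.

Next, $C(a)+C(b)=C(c)$ if and only if there is $b'\perp a$ with $C(b')=C(b)$ and $C(a\sqcup b')=C(c)$.
Further, $C(a)\le C(c)$ if and only if $C(a)+C(b)=C(c)$ for some $b$.
Finally, write $\Phi\le0$ as an inequality between two sums of complexities, and use existentially quantified variables for the partial sums.
\end{proof}

Every amount is the complexity of an infon.
So from now on our first-order definitions may quantify over amounts and may use $\le$, $+$, $C(a)$, and $C(a|b)$.
They may also use $\min$, $\monus$, and $|x-y|$, because $\min(x,y)$ is the greatest lower bound of $x,y$, and $x\monus y$ is the least $z$ with $x\le y+z$.

\section{Missing intersections}\label{s:pairs}

\subsection{Noisy pairs}

We build an infon $a$ out of blocks, and we get $b$ by adding $s_j$ bits of noise to block $j$.
Given $b$, block $j$ can be recovered at a price of $s_j$ bits.
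We show that a budget well below $s_j$ buys essentially no more of that block than the budget itself.
The argument by expander mixing follows the method of \cite{GR,CRZ}.

\begin{definition}
A \emph{plan} assigns to each $n$ a number $k\ge1$ and integers $0\le s_1\le\dots\le s_k$ and $L_1,\dots,L_k\ge1$.
It is required that the sum of these integers be polynomially bounded and that their list have complexity $O(\log n)$. \qef
\end{definition}

We suppress the dependence on $n$ of $k$, $s_j$, $L_j$, and the blocks.

\begin{lemma}\label{l:noise}
For every plan there are infons $a,b$, where $a_n$ is a concatenation $a^1\dots a^k$ of blocks of lengths $L_1,\dots,L_k$, with the following properties.
\begin{enumerate}
\item Up to $O(\log n)$, uniformly in $j$,
\begin{align*}
 &C(a^j)=L_j, && C(a^1\dots a^j)=L_1+\dots+L_j,\\
 &C(a^j|b_n)\le s_j, && C(a^1\dots a^j|b_n)\le s_1+\dots+s_j.
\end{align*}
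\item For every $z\le a$ there is a constant $c$ such that, for all $n$,
\[ C(z_n)\le t+\sum_{j:\,s_j\le t}L_j
   \qquad\text{where } t=C(z_n|b_n)+c\log n. \]
\end{enumerate}
\end{lemma}

\begin{proof}
View $\{0,1\}^{L_j}$ as a group under $\oplus$.
There is a map $g_j:\{0,1\}^{s_j}\to\{0,1\}^{L_j}$ such that, for every nontrivial character $\chi$ of the group, the average of $\chi(g_j(r))$ over all $r$ has absolute value at most
\[ \varepsilon_j=\sqrt{2(L_j+1)}\cdot2^{-s_j/2}. \]
Indeed, by Hoeffding's inequality, a random map fails for a given $\chi$ with probability at most $2e^{-(L_j+1)}<2^{-L_j}$.
Take the lexicographically first suitable $g_j$, so that the maps are computable from the plan.

Cut an incompressible string of length $\sum_j(L_j+s_j)$ into strings $a^j$ of lengths $L_j$ and strings $r^j$ of lengths $s_j$.
Let $b_n$ be the concatenation of the strings $a^j\oplus g_j(r^j)$.
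The equalities in (1) follow from incompressibility.
The inequalities hold because $a^j$ is computed from $b_n$, $r^j$, $j$, and the plan.

To prove (2), fix $z\le a$.
Let $\sigma=C(z_n|a_n)=O(\log n)$ and $\tau=C(z_n|b_n)$.
We claim that, for every $J$ with $0\le J<k$,
\begin{equation}\label{either}
 s_{J+1}\le\tau+O(\log n)\quad\text{or}\quad
 C(z_n)\le\tau+L_1+\dots+L_J+O(\log n),
\end{equation}
with constants independent of $J$.
For $J=k$ the second alternative holds because $z\le a$.
So (2) follows if we take $c$ larger than all these constants and let $J$ be the number of indices $j$ with $s_j\le t$.

It remains to prove \eqref{either}.
Write $\lesssim$ for inequality up to a factor polynomial in $n$ and independent of $J$.
Let $w=a^1\dots a^J$ and $d=C(z_n|w)$.
Keeping $w$ fixed, let $\Omega$ be the set of all possible values of the tuple $(a^{J+1},\dots,a^k,r^1,\dots,r^k)$, and let $\omega_0$ be the actual value.
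Every $\omega\in\Omega$ gives strings $a(\omega),b(\omega)$ by the construction above.
For a string $y$, put
\[ A(y)=\{\omega: C(y|a(\omega))\le\sigma\},\qquad
   B(y)=\{\omega: C(y|b(\omega))\le\tau\}. \]
These sets can be enumerated, uniformly in $y$, from $w$ and $O(\log n)$ further bits.
Let $\alpha,\beta,\gamma$ be the densities in $\Omega$ of $A(z_n)$, $B(z_n)$, and their intersection.
All three sets contain $\omega_0$.

\ph{The intersection is large.}
Given $w$, describe $\omega_0$ by a program for $z_n$ and the position of $\omega_0$ in the enumeration of $A(z_n)\cap B(z_n)$.
By incompressibility,
\[ \log|\Omega|\le d+\log(\gamma|\Omega|)+O(\log n), \]
so that $2^{-d}\lesssim\gamma$.

\ph{The two sets are small.}
Let $\beta'$ be the largest power of 2 not exceeding $\beta$; it is described by $O(\log n)$ bits.
Every $\omega$ lies in $B(y)$ for fewer than $2^{\tau+1}$ strings $y$.
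Hence at most $2^{\tau+1}/\beta'$ strings $y$ have $B(y)$ of density at least $\beta'$.
These strings can be enumerated, and $z_n$ is one of them.
So $d\le\tau+\log(1/\beta)+O(\log n)$, that is, $\beta\lesssim2^{\tau-d}$.
In the same way, $\alpha\lesssim2^{\sigma-d}\lesssim2^{-d}$.

\ph{Mixing.}
For a uniformly random $\omega$, let $\xi$ be its tuple of blocks with indices $j>J$, and let $\eta$ be the tuple of the corresponding noise strings $g_j(r^j)$.
Then $\xi$ is uniform and independent of $\eta$.
The components of $\eta$ are independent, and so
$|\mathbb E\chi(\eta)|\le\varepsilon:=\max_{j>J}\varepsilon_j$
for every nontrivial character $\chi$ of the product group.

The indicator of $A(z_n)$ is a function $f(\xi)$.
The indicator of $B(z_n)$, averaged over $r^1,\dots,r^J$, is a function $f'(\xi\oplus\eta)$.
Both functions take values in $[0,1]$, and their means are $\alpha$ and $\beta$.
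By Fourier expansion, Cauchy--Schwarz, and Parseval's identity,
\[ \gamma=\sum_\chi\hat f(\chi)\hat{f'}(\chi)\,\mathbb E\chi(\eta)
   \le\alpha\beta+\varepsilon\sqrt{\alpha\beta}. \]
Substitute the bounds on $\alpha,\beta,\gamma$ and the bound $\varepsilon\lesssim2^{-s_{J+1}/2}$, and multiply by $2^d$.
We get
\[ 1\lesssim2^{\tau-d}+2^{(\tau-s_{J+1})/2}. \]
Thus $d\le\tau+O(\log n)$ or $s_{J+1}\le\tau+O(\log n)$.
Since $C(z_n)\le L_1+\dots+L_J+d+O(\log n)$, this proves \eqref{either}.
\end{proof}

\subsection{Bounded ratios}

In the Turing degrees, one quantifies over countable ideals by quantifying over pairs whose common lower bounds form the ideal \cite{Spector,NS}.
Noisy pairs allow us to use the same idea.

\begin{lemma}\label{l:bounded}
The relation ``$x\le Ju$ for some $J\in\N$'' between amounts $x,u$ is definable.
\end{lemma}

\begin{proof}
For infons $a,b$, let $I(a,b)=\{C(z): z\le a,\ z\le b\}$.
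The definition says that, for all $a,b$,
\begin{quote}
if for every $y\in I(a,b)$ some member of $I(a,b)$ is $\ge y+u$, then some member of $I(a,b)$ is $\ge x$.
\end{quote}
If $x\le Ju$, this holds: start with $0\in I(a,b)$ and use the premise $J$ times.

For the converse, apply Lemma~\ref{l:noise} to the plan $k=n$, $s_j=j\lceil\log n\rceil$, $L_j=u_n+1$.
By (1), for every fixed $J$, the first $J$ blocks form a common lower bound of $a,b$ of complexity $Ju$.
If $z$ is any common lower bound, then $t=O(\log n)$ in (2).
So the sum in (2) has boundedly many terms, and $C(z)\le Ju$ for some $J$.
Thus this pair satisfies the premise, and the conclusion gives $x\le Ju$ for some $J$.
\end{proof}

\subsection{Coded sets}

\begin{definition}
Let $a,b$ be infons and $w$ an amount.
An amount $y$ belongs to $D(a,b,w)$ if there is $z\le a$ such that $C(z)\ge w$, $C(z|b)=y$, and
\[ C(z'|b)\ge y\quad\text{for every $z'\le a$ with } 2C(z')\ge C(z). \]
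The sets $D(a,b,w)$ are \emph{coded}. \qef
\end{definition}

By Theorem~\ref{t:def}, first-order definitions may quantify over coded sets.

\begin{lemma}[Coding lemma]\label{l:coding}
For each $n$, let $D_n$ be a nonempty set of nonnegative integers.
Suppose that $\max D_n$ is polynomially bounded and that the cardinality and the complexity of $D_n$ are $O(\log n)$.
Then the set of the amounts represented by sequences $(y_n)$ with $y_n\in D_n$ is coded.
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_k$ list $D_n$, let $h=n+\sum_js_j$, and let $L_j=4^jh$.
This is a plan because $k=O(\log n)$.
Take $a,b$ from Lemma~\ref{l:noise}.
We show that $D(a,b,4h)$ is the desired set.

For $z\le a$, let $t$ be as in part (2) of that lemma, and let $J(z)$ be the number of indices $j$ with $s_j\le t$; it depends on $n$.
By part (1), $t\le\sum_js_j+O(\log n)$.
So for large $n$ we have $t\le h$ and
\begin{equation}\label{size}
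 C(z_n)\le(1+4+\dots+4^{J(z)})h<\tfrac43\cdot4^{J(z)}h.
\end{equation}

Suppose that $y_n=s_i$, where $i$ depends on $n$.
Let $z_n=a^i$, so that $z\le a$ and $C(z)=4^ih\ge4h$.
Consider $z'\le a$ with $2C(z')\ge C(z)$.
If $n$ is large and $J(z')<i$, then \eqref{size} gives $2C(z'_n)<\frac23\cdot4^ih\le4^ih-n$.
That can happen for only finitely many $n$.
So eventually $J(z')\ge i$, which implies $C(z'|b)\ge y$.
Taking $z'=z$ and using part (1), we also get $C(z|b)=y$.
Thus $y\in D(a,b,4h)$.

Conversely, let $z$ witness that $y\in D(a,b,4h)$, and put $J=J(z)$.
Since $C(z)\ge4h$, inequality \eqref{size} gives $J\ge1$ for large $n$.
Let $z'_n=a^J$.
By \eqref{size} again, $2C(z')\ge C(z)$.
Therefore, as amounts,
\[ y\le C(z'|b)\le s_J\le C(z|b)=y, \]
and $y$ is represented by the numbers $s_J\in D_n$.
\end{proof}

\section{The first-order theory}\label{s:fo}

A sequence may behave in one way at even indices and in another way at odd ones.
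So we evaluate arithmetical formulas on infinite sets of indices, and we shrink the set when a quantifier requires it.
This is a simple instance of Boolean-valued interpretation; compare \cite{GS}.

\subsection{Units and numbers}

An amount $u$ is a \emph{unit} if $u_n/\log n\to\infty$.
This is definable: it says that $\min(u,y)\ne0$ for every $y\ne0$.
Fix a unit $u$; all definitions below are uniform in $u$.

For a set $X$ of indices, let $u_X$ agree with $u$ on $X$ and be zero elsewhere.
Call these amounts the \emph{pieces} of $u$.
An amount $e$ is a piece if and only if $e\le u$ and $\min(e,u\monus e)=0$.
For the ``if'' direction, take $X=\{n:e_n\ge u_n/2\}$.

Since $u$ is a unit, $u_X\ne0$ exactly when $X$ is infinite, and $u_Y\le u_X$ exactly when $Y\setminus X$ is finite.
Thus we can quantify over infinite sets of indices and their infinite subsets, up to finite changes.
From now on $X,Y,Y'$ range over infinite sets of indices.
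Write $x=_Xy$ if $|x_n-y_n|=O(\log n)$ on $X$.
This is definable, as it says that $\min(|x-y|,u_X)=0$.

\begin{definition}
A \emph{$u$-number} is an amount represented by $(m_nu_n)$, where $(m_n)$ is a bounded sequence of natural numbers. \qef
\end{definition}

\begin{lemma}\label{l:num}
The relation ``$u$ is a unit and $x$ is a $u$-number'' is definable.
\end{lemma}

\begin{proof}
Require that $x\le Ju$ for some $J$, using Lemma~\ref{l:bounded}.
Require further that $x$ belong to a coded set $D$ such that, for every $y\in D$, the amount $y\monus u$ is in $D$ and $\min(y,u)$ is a piece of $u$.

A $u$-number satisfies this by the coding lemma with $D_n=\{0,u_n,\dots,Ju_n\}$.
Conversely, if $x$ satisfies it, then
\[ x=\sum_{j<J}\min(x\monus ju,\,u) \]
is a sum of $J$ pieces, and so is a $u$-number.
\end{proof}

\subsection{Interpreting arithmetic}

For any set $D$ of amounts, write $x\in_XD$ if $x=_Xy$ for some $y\in D$.

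\begin{definition}
$X$ \emph{settles} a $u$-number $x$, with value $m\in\N$, if $x=_Xmu$.
It \emph{settles} a set $D$ of amounts, with value $S\subseteq\N$, if
\[ mu\in_YD\iff m\in S \]
for all $m\in\N$ and all $Y\subseteq X$. \qef
\end{definition}

Whatever $X$ settles, its infinite subsets settle with the same value.

\begin{lemma}\label{l:settle}\mbox{}
\begin{enumerate}
\item For every $m\in\N$ there is a $u$-number, and for every $S\subseteq\N$ there is a coded set, which every $X$ settles with that value.
\item Given $X$, every $u$-number and every set of amounts is settled by some $Y\subseteq X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $m$ take $mu$, and for the empty set take $D(0,0,u)=\emptyset$.
For nonempty $S$, apply the coding lemma to
\[ D_n=\{mu_n: m\in S,\ m\le\min S+\log n\}. \]
This set is described by $u_n$ and $O(\log n)$ bits of $S$.
If $m\in S$, then $mu_n\in D_n$ for large $n$.
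If $m\notin S$, then every member of $D_n$ differs from $mu_n$ by at least $u_n$, which is not $O(\log n)$ on any infinite set.

(2) A bounded sequence $(m_n)$ is constant on some $Y\subseteq X$.
For a set $D$, construct $X=X_0\supseteq X_1\supseteq\cdots$ and $S$ as follows.
If $mu\in_{Y'}D$ for some $Y'\subseteq X_m$, let $X_{m+1}$ be such a $Y'$ and put $m$ into $S$.
Otherwise let $X_{m+1}=X_m$.
Choose an infinite $Y\subseteq X$ such that every $Y\setminus X_m$ is finite.
The relation $\in_{Y'}$ is preserved when $Y'$ is shrunk or changed finitely.
Hence $Y$ settles $D$ with value $S$.
\end{proof}

We present second-order arithmetic as the monadic second-order theory of $(\N,+)$.
Recall why this loses nothing.
A number $i$ divides $j$ if and only if $j$ belongs to every set that contains $0$ and is closed under adding $i$.
The least common multiple of $i$ and $i+1$ is $i^2+i$, and squaring defines multiplication.

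Translate every formula $\varphi$ of this language into a formula $\varphi^X$ about $\R$, with the parameters $u$ and $X$.
Number variables now range over $u$-numbers, and set quantifiers range over coded sets.
\begin{itemize}
\item $(x+y=z)^X$ is $x+y=_Xz$, and $(x\in D)^X$ is $x\in_XD$.
\item The translation commutes with negation and conjunction.
\item For a variable $\nu$ of either sort, $(\exists\nu\,\varphi)^X$ is
$\exists\nu\ \exists Y\subseteq X\ \forall Y'\subseteq Y\ \varphi^{Y'}$.
\end{itemize}

\begin{lemma}\label{l:truth}
Assign $u$-numbers and arbitrary sets of amounts to the free variables of $\varphi$.
If $X$ settles all of them, then $\varphi^X$ holds if and only if $\varphi$ is true of their values.
\end{lemma}

\begin{proof}
Induction on $\varphi$.
The atomic cases follow from the definition of settling and the fact that $u$ is a unit.
Negation and conjunction are immediate.

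Suppose that $\exists\nu\,\varphi$ is true.
Represent a witness as in Lemma~\ref{l:settle}(1).
By the induction hypothesis, $\varphi^{Y'}$ holds for all $Y'\subseteq X$.

Conversely, let $\nu$ and $Y$ witness $(\exists\nu\,\varphi)^X$.
By Lemma~\ref{l:settle}(2), some $Y'\subseteq Y$ settles $\nu$.
Since $\varphi^{Y'}$ holds, the value of $\nu$ is a witness for $\exists\nu\,\varphi$.
\end{proof}

\begin{theorem}[Main theorem]\label{t:main}
The first-order theory of $(\R,\le)$ and true second-order arithmetic are many-one reducible to each other.
\end{theorem}

\begin{proof}
Sequences of strings can be represented by sets of natural numbers, and the relation $\le$ is then arithmetical.
This gives one reduction.
For the other, Lemma~\ref{l:truth} shows that a sentence $\varphi$ is true if and only if $\varphi^X$ holds for some unit $u$ and some $X$.
That statement is a first-order sentence about $(\R,\le)$, computable from $\varphi$.
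\end{proof}

\subsection{Rates}

For $Z\subseteq[0,1]^k$, let $\mathrm{Rate}_Z(a^1,\dots,a^k,b)$ mean that $C(b)$ is a unit, every $C(a^i)\le C(b)$, and every limit point of the sequence
\[ \big(C(a^1_n)/C(b_n),\ \dots,\ C(a^k_n)/C(b_n)\big) \]
belongs to $Z$.

\begin{theorem}\label{t:rate}
The relation $\mathrm{Rate}_Z$ is definable in $(\R,\le)$ if and only if $Z$ is definable, without parameters, in second-order arithmetic.
\end{theorem}

\begin{proof}
A point $r\in[0,1]^k$ is in $Z$ if and only if $\mathrm{Rate}_Z$ holds for some tuple whose ratios converge to $r$.
This proves the only-if implication.

For the if implication, we treat $k=1$; in general, use one set $D$ for each coordinate.
Let $u=C(b)$ be a unit and $x=C(a)\le u$.
Let $D$ consist of the $u$-numbers $y$ such that $|y-y'|\le u$ for some $(6u+x)$-number $y'$.
By Lemma~\ref{l:num}, $D$ is definable from $a,b$.

Say that $S\subseteq\N$ \emph{tracks} $r\in[0,1]$ if every member of either of the sets $S$ and $(6+r)\N$ is within distance 1 of the other set.
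A set cannot track two numbers $r<r'$.
Indeed, $j(r'-r)\in(2,3]$ for some $j\in\N$, and then $j(6+r')$ is at distance more than 2 from $(6+r)\N$.

Suppose that $x_n/u_n\to r$ on $X$ and that $X$ settles $D$ with value $S$.
If $|m-j(6+r)|<1$, then the pair $mu_X$, $j(6u+x)_X$ shows that $m\in S$.
If $m\in S$, take the corresponding $y,y'$ and pass to an infinite subset of $X$ on which $y'$ has a constant multiplier $j$.
In the limit we get $|m-j(6+r)|\le1$.
Thus $S$ tracks $r$.

Let $\varphi(S)$ say that $S$ tracks a member of $Z$.
We claim that all limit points of $x_n/u_n$ are in $Z$ if and only if
\[ \forall X\ \exists Y\subseteq X\ \forall Y'\subseteq Y\ \varphi^{Y'}(D). \]
If they are all in $Z$, choose $Y\subseteq X$ that settles $D$ and on which the ratio converges, and use Lemma~\ref{l:truth}.
Conversely, given a limit point $r$, choose $X$ on which the ratio tends to $r$.
Take $Y$ as displayed and $Y'\subseteq Y$ that settles $D$.
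The value of $D$ tracks both $r$ and a member of $Z$, and so $r\in Z$.
\end{proof}

For example, on pairs where $C(b)$ is a unit, a formula using only $\le$ says that $C(a_n)/C(b_n)$ tends to $1/\pi$.

\section{Propositional logic}\label{s:prop}

In this section, formulas are built from variables and $\top$ by means of $\land$ and $\to$, and $\H$ is a finite set of formulas.
The original primal calculus \cite[\S3.1]{GB} has the axiom $\top$ and the rules
\[ \frac{A\quad B}{A\land B}\qquad \frac{A\land B}{A}\qquad \frac{A\land B}{B}\qquad
   \frac{B}{A\to B}\qquad \frac{A\quad A\to B}{B}. \]

\subsection{Valuations}

\begin{definition}
A \emph{valuation} $v$ assigns infons to formulas so that $v(\top)=0$, $v(A\land B)=v(A)\sqcup v(B)$, and $v(A\to B)$ is a code of $v(B)$ over $v(A)$.
It is \emph{minimal} if all these codes are minimal.
We write $v(\H)$ for the join of the values of the formulas in $\H$. \qef
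\end{definition}

By Lemma~\ref{l:min}, every assignment of infons to the variables extends to a minimal valuation.

Entailment can be read in two ways.
One may ask that $v(Q)\le v(\H)$, as in \cite[\S3.2]{GB}.
Or one may regard an infon as known when it carries no new information, and ask that $v(\H)=0$ imply $v(Q)=0$.
For unrestricted valuations, both readings give primal logic.
This is essentially the quasi-Boolean completeness theorem of \cite{BG}.

\begin{proposition}\label{p:primal}
The following statements are equivalent.
\begin{enumerate}
\item $Q$ is derivable from $\H$ in the original primal calculus.
\item $v(Q)\le v(\H)$ for every valuation $v$.
\item $v(\H)=0$ implies $v(Q)=0$ for every valuation $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Induction on derivations shows that (1) implies (2), and (2) clearly implies (3).
If (1) fails, assign $0$ to the formulas derivable from $\H$ and one fixed nonzero infon to all others.
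The rules of the calculus ensure that this is a valuation, and it refutes (3).
\end{proof}

Minimal valuations obey further laws.
They give the value $0$ to $A\to A$, the axiom that Gurevich and Blass obtain by Flatting.
They also give the value $0$ to Peirce's law $((A\to B)\to A)\to A$.
Indeed, $v(A\to B)\perp v(A)$, and so $v((A\to B)\to A)=v(A)$ by Corollary~\ref{c:ind}.

\subsection{Nearly minimal codes}

For a real $\lambda>1$, a \emph{$\lambda$-valuation} is a valuation such that
\[ C\big(v(A\to B)\big)\le\lambda\,C\big(v(B)\,|\,v(A)\big) \]
for all $A,B$, as usual up to $O(\log n)$.
Let $\vdash^+$ be the least extension of the primal calculus in which $A\to B$ is an axiom whenever $A\vdash^+B$.
Lev \cite{Lev} studies a related tractable extension.

\begin{theorem}\label{t:slack}
For every $\lambda>1$, we have $\H\vdash^+Q$ if and only if $v(Q)\le v(\H)$ for all $\lambda$-valuations $v$.
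This relation is decidable in polynomial time.
\end{theorem}

\begin{proof}
Soundness follows by induction, because $v(B)\le v(A)$ forces $v(A\to B)=0$.

Let $S$ consist of $\top$ and the subformulas of $\H,Q$.
List the implications in $S$ as $I_i=(A_i\to B_i)$, $1\le i\le m$, with subformulas first.
Let Cl denote closure under the primal axiom and rules within $S$.
Let $N$ be the least set such that $I_i\in N$ whenever $B_i\in\mathrm{Cl}(N\cup\{A_i\})$.
Put $T_0=\mathrm{Cl}(N\cup\H)$ and $T_i=\mathrm{Cl}(N\cup\{A_i\})$.
These sets are computable in polynomial time, and $Q\in T_0$ implies $\H\vdash^+Q$.
So it suffices to find a refuting $\lambda$-valuation when $Q\notin T_0$.

For $0\le l,j\le m$, define a truth assignment $\theta_{lj}$.
A variable, or an implication $I_i$ with $i\le j$, is true if and only if it is in $T_l$.
All other formulas are evaluated classically from their immediate subformulas.
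Then $\theta_{lj}$ agrees with membership in $T_l$ on the formulas of $S$ that contain no $I_i$ with $i>j$.
It follows that $\theta_{lj}$ respects all the primal rules.

Take mutually independent infons $r_{lj}$ of complexity $K^{m-j}n$, where $K$ is a positive integer.
Let $v(A)$ be the join of those $r_{lj}$ for which $\theta_{lj}$ makes $A$ false.
This is a valuation, and $r_{0m}$ shows that $v(Q)\not\le v(\H)$.

The excess of $C(v(A\to B))$ over $C(v(B)|v(A))$ comes from the assignments that make $A\to B$ false although $A$ is false or $B$ is true.
That happens only if $A\to B$ is some $I_i\notin N$ and $j\ge i$.
So the excess is at most $(m+1)^2K^{m-i}n$.
But for $I_i\notin N$, the assignment $\theta_{i,i-1}$ makes $A_i$ true and $B_i$ false, so that $C(v(B_i)|v(A_i))\ge K^{m-i+1}n$.
Hence any $K\ge(m+1)^2/(\lambda-1)$ works.
\end{proof}

\subsection{Minimal entailment}

\begin{definition}
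$\H\vDash_{\min}Q$ if $v(\H)=0$ implies $v(Q)=0$ for every minimal valuation $v$. \qef
\end{definition}

\begin{lemma}\label{l:express}
Let $v$ be a minimal valuation.
Then $v(A\to B)=0$ if and only if $v(B)\le v(A)$, and $v((A\to B)\to B)=0$ if and only if $v(A)\perp v(B)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:min}, $v(A\to B)$ has complexity $C(v(B)|v(A))$, which gives the first claim.
By that claim, $v((A\to B)\to B)=0$ means that $v(A\to B)=v(B)$.
This holds exactly when $C(v(B)|v(A))=C(v(B))$.
\end{proof}

A form can be evaluated also on jointly distributed random variables with finite ranges, with Shannon entropy in place of $C$.
An inequality between forms is \emph{valid} if it holds for all such random variables.
Validity is a $\Pi^0_1$ property, since a violation can be found among the distributions with rational probabilities.
For a tuple $\bar a$ of strings, let $\ell(\bar a)$ be its total length plus 2.

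\begin{theorem}[Hammer, Romashchenko, Shen, Vereshchagin \cite{HRSV}]\label{t:hrsv}
The inequality $\Phi\ge0$ is valid if and only if there is a constant $c$ such that $\Phi(\bar a)\ge-c\log\ell(\bar a)$ for all tuples $\bar a$ of strings.
\end{theorem}

The next lemma ties logarithmic precision to unconditional inequalities; for related observations see \cite{KR}.

\begin{lemma}\label{l:relax}
Let $\Phi,\Psi$ be forms such that $\Psi\ge0$ is valid.
If $\Phi\le K\Psi$ is valid for some $K\in\N$, then every tuple of infons with $\Psi\le0$ has $\Phi\le0$.
Otherwise there is a tuple of infons on which $\Psi\le0$ and $\Phi$ is a nonzero amount.
\end{lemma}

\begin{proof}
The first claim follows from Theorem~\ref{t:hrsv}.
For the second, use that theorem to choose $c\ge0$ such that
\[ \delta(\bar a):=\Psi(\bar a)+c\log\ell(\bar a)\ \ge\ \log\ell(\bar a)\ \ge\ 1 \]
for all tuples of strings.
By the same theorem, for every $K$ there is a tuple $\bar a^K$ with $\Phi(\bar a^K)>K\delta(\bar a^K)$.
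Let $n_K=\lceil2^{\delta(\bar a^K)}\rceil$.
Then
\[ \ell(\bar a^K)\le n_K,\qquad \Psi(\bar a^K)\le\log n_K,\qquad
   \Phi(\bar a^K)>\tfrac K2\log n_K. \]
The values $\Phi(\bar a^K)$ tend to infinity, and hence so do the lengths and the numbers $n_K$.
Keep infinitely many $K$ with distinct $n_K$.
Put $\bar a^K$ at index $n_K$, and put empty strings at the remaining indices.
\end{proof}

The lower bound rests on the following result.

\begin{theorem}[Chen {\cite[Lemma~3]{Chen2}}]\label{t:chen}
Let $G$ be a computably enumerable set of points of $[0,1)^p$ with dyadic rational coordinates.
Let $\Gamma$ be the closed convex cone generated by the vectors $(1,g)$, $g\in G$.
There are forms $M,X_1,\dots,X_p,\Delta$ and a positive integer $K_0$ with the following properties.
\begin{enumerate}
\item On every tuple of random variables, $\Delta\ge0$, and the vector $(M,X_1,\dots,X_p)$ is within distance $K_0\Delta$ of $\Gamma$ in the maximum norm.
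\item For every $g\in G$, on some tuple of random variables, $\Delta=0$ and $(M,X_1,\dots,X_p)$ is a positive multiple of $(1,g)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sigma}
The problem whether $\H\vDash_{\min}Q$ is $\Sigma^0_2$-complete.
In particular, no calculus with a computably enumerable set of derivations is sound and complete for $\vDash_{\min}$.
\end{theorem}

\begin{proof}
\texttt{Upper bound.}
Introduce a variable $[A]$ for each subformula $A$ of $\H,Q$.
Let $\Psi$ be the sum of the following forms.
\begin{itemize}
\item $C([A])$, if $A$ is $\top$ or a hypothesis.
\item $C(p\,|\,[A]\sqcup[B])+C([A]\sqcup[B]\,|\,p)$, for each $p=[A\land B]$.
\item $C(p\,|\,[B])+C([B]\,|\,[A]\sqcup p)+\big(C(p)-C(p\,|\,[A])\big)$, for each $p=[A\to B]$.
\end{itemize}
Every summand is nonnegative, both for random variables and for infons.
By Lemma~\ref{l:min}, the tuples of infons with $\Psi\le0$ are exactly the restrictions of the minimal valuations with $v(\H)=0$.
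By Lemma~\ref{l:relax}, $\H\vDash_{\min}Q$ if and only if $C([Q])\le K\Psi$ is valid for some $K$.
This is a $\Sigma^0_2$ condition.

\ph{Lower bound.}
Let $W_e$ be the $e$th computably enumerable set.
The problem whether $W_e$ is finite is $\Sigma^0_2$-complete.
As in \cite{Chen2}, we label programs by points of a parabola.
Apply Theorem~\ref{t:chen} once, to
\[ G=\{(2^{-e-1},\,4^{-e-1},\,2^{-j-1}) : e\in\N,\ j\in W_e\}. \]
Let
\[ F_e=4\big(4^{e+1}X_2-2^{e+2}X_1+M\big)+X_3. \]
On the generator of $\Gamma$ that comes from $j\in W_i$, its value is $4(2^{e-i}-1)^2+2^{-j-1}$.
That is $2^{-j-1}$ if $i=e$, and at least 1 otherwise.
Thus $F_e$ is nonnegative on $\Gamma$.
Let $\kappa_e$ be the sum of the absolute values of its four coefficients, and put
\[ \Psi_e=F_e+(\kappa_eK_0+1)\Delta. \]
By property (1), the inequalities $\Psi_e\ge\Delta\ge0$ and $\Psi_e\ge F_e$ are valid.

If all members of $W_e$ are less than $J$, then $2^JF_e-M$ is nonnegative on $\Gamma$.
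By (1), $M\le2^JF_e+K'\Delta\le(2^J+K')\Psi_e$ is valid for some $K'\in\N$.
If $W_e$ is infinite, then by (2) the ratio $M/\Psi_e$ takes arbitrarily large values $2^{j+1}$.
So $W_e$ is finite if and only if $M\le K\Psi_e$ is valid for some $K$.

Let $q$ be a new variable.
By Lemma~\ref{l:relax}, $W_e$ is finite if and only if all tuples of infons satisfy
\begin{equation}\label{horn}
 \big(\Psi_e\le0\ \text{ and }\ C(q)-M\le0\big)\ \Rightarrow\ q=0.
\end{equation}
By Theorem~\ref{t:def}, the premise is expressed by a positive formula computable from $e$.
Drop its quantifiers, and read joins as conjunctions and $0$ as $\top$.
Replace each $s\le t$ with the hypothesis $t\to s$, and each $s\perp t$ with the hypothesis $(s\to t)\to t$.
Call the resulting set $\H_e$.
By Lemma~\ref{l:express}, statement \eqref{horn} holds for all tuples if and only if $\H_e\vDash_{\min}q$.
\end{proof}

\begin{remark}
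The reduction does not depend on which minimal codes are chosen.
So the lower bound holds as well if $\to$ is interpreted by any one fixed operation $*$ on $\R$ that picks minimal codes. \qef
\end{remark}

\begin{corollary}
The universal theory of $(\R,\le,\sqcup)$ is decidable, and its $\forall\exists$ theory is $\Sigma^0_2$-hard.
\end{corollary}

\begin{proof}
By Corollary~\ref{c:ind}, independence has a universal definition in this language.
So the universal closure of \eqref{horn} is equivalent to a $\forall\exists$ sentence.

Every finite join semilattice $L$ embeds in $\R$.
Indeed, take mutually independent nonzero infons $r_c$ for $c\in L$, and send $a$ to the join of the $r_c$ with $a\not\le c$.
Hence a universal sentence with $m$ variables holds in $\R$ if and only if it holds in all join semilattices with at most $2^m$ elements.
\end{proof}

\ph{Discussion.}
The lower bound in Theorem~\ref{t:sigma} makes essential use of hypotheses.
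We do not know whether the set of formulas that have the value $0$ under every minimal valuation is decidable.
By Lemma~\ref{l:express}, this is the same as asking whether one can decide that $v(Q)\le v(\H)$ for all minimal $v$, which is the case $\lambda=1$ omitted from Theorem~\ref{t:slack}.

\end{document}
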